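\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\title{Exponential lower bounds for the primal-dual algorithm and the simplex method for the transportation problem in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Kantorovich distance between two images is the value of a transportation problem in the plane, and it is often computed by the primal-dual algorithm or by the simplex method. The geometry of the plane makes each iteration of these methods cheap. We show that it does not make the iterations few.

Let the cost be the $r$th power of the Euclidean distance, $r\ge1$. For $N$ points, the worst-case number of iterations of the primal-dual algorithm is $2^{\Theta(N)}$. For square digital images with $N$ pixels, where the costs are fixed and only the grey values can be chosen, the worst case is polynomial if and only if $r$ is an even integer. For the Euclidean distance itself it is at least $2^{N^{1/2-o(1)}}$. The lower bounds also hold for the simplex method with Dantzig's rule and the usual artificial start, and for the number of linear pieces of the optimal partial transportation cost.

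\medskip
{\bf Mathematics Subject Classification}: Primary 90C08; Secondary 90C60, 68Q25, 49Q22.
\end{abstract}

\section{Introduction.}

A transportation problem is given by finitely many sources, each holding a known amount of goods, finitely many sinks, each requiring a known amount, and a price for moving one unit from a source to a sink. One asks for the cheapest way to meet all requirements. In this paper the sources and sinks are points in the plane, and the price is
\begin{equation}\label{cost}
\delta(p,q)=|p-q|^r ,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $r\ge1$ is fixed. If the amounts are the grey values of two images, the optimal value is the {\em Kantorovich distance} between the images. For $r=1$ it is also called the earth mover's distance.

The classical solution methods are the simplex method and the primal-dual algorithm of Kuhn \cite{Kuh} and of Ford and Fulkerson \cite{FF}. Methods of these two kinds are still among the fastest in experiments \cite{Dong}.

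Kaijser \cite{K98,K09} used the geometry of the plane to shorten the search for admissible arcs in the primal-dual algorithm. For $r=2$ and images with $N$ pixels he observed running times of order about $N^2$, and in \cite{K09} he suggested that his stopping criteria should give about the same order for integer valued problems with $r=1$. These criteria reduce the work in one iteration. They leave open how many iterations there are.

For general networks, Zadeh \cite{Z73} showed that both methods can need exponentially many iterations, and Disser and Skutella \cite{DS} gave a simpler example. In these examples the cost of each arc is chosen separately and with great precision. Indeed, Brunsch et al.\ \cite{Bru} proved that independent noise in the arc costs makes the expected number of shortest path augmentations polynomial. In the plane the costs cannot be chosen separately. For an image they cannot be chosen at all: there is one cost matrix for each $N$, and for $r=1$ its non-zero entries lie between $1$ and $\sqrt{2N}$. We know of no earlier superpolynomial lower bound in either setting. (For freely placed points such bounds are known for other algorithms, for example 2-opt \cite{ERV} and $k$-means \cite{Vat}.)

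This paper has three aims. The first is to show that for $N$ points in the plane, and every $r\ge1$, the worst-case number of iterations of the primal-dual algorithm is $2^{\Theta(N)}$ (Theorem 1).

The second is to decide for which $r$ the algorithm is polynomial on digital images. If $r$ is an even integer, the costs are small integers, and a classical argument gives a polynomial bound. We prove that for {\em every} other $r\ge1$ there are images which need $2^{N^{1/17}}$ iterations (Theorem 2).

The third is to prove a much stronger bound for the Euclidean distance. There are $n\times n$ images which need $2^{n^{1-o(1)}}$ iterations (Theorem 3). Hence no improvement of the single iterations can make the algorithm polynomial in this case.

In each case we show that the least cost of moving $m$ units of goods has exponentially many linear pieces as a function of $m$. The bounds therefore hold however ties are broken, and they hold for the simplex method with Dantzig's rule. They also apply to every algorithm which lists these pieces, such as that of Phatak et al.\ \cite{Pha}. They do not apply to scaling methods such as \cite{AV,Aga}, which are polynomial. The examples have grey values with many binary digits. This is unavoidable, since for integer data the number of pieces is at most the total mass.

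In Sections 2 and 3 we fix the terminology and relate iterations to linear pieces. Section 4 contains a variant of the network of \cite{Z73,DS}, and in Section 5 we give conditions under which a drawing of it behaves like the network itself. Sections 6 and 7 contain Theorems 1 and 2. In Section 8 we construct zigzag paths of lattice points whose costs take very many values, and in Section 9 we use them to prove Theorem 3. Section 10 is a summary.

\section{Basic notations and terminology.}

Let $K_1$ and $K_2$ be finite sets of points in the plane, the {\em sources} and the {\em sinks}. The two sets may overlap. A source $p$ has {\em storage} $P(p)>0$, a sink $q$ has {\em demand} $Q(q)>0$, and $\sum P(p)=\sum Q(q)=M$. If $K_1=K_2=\{1,\dots,n\}^2$, we call $P$ and $Q$ {\em images with $N=n^2$ pixels}.

A {\em plan} is a function $h\ge0$ on $K_1\times K_2$ whose {\em marginals} $\sum_qh(p,q)$ and $\sum_ph(p,q)$ are at most $P(p)$ and $Q(q)$ respectively. Its {\em mass} is $|h|=\sum h(p,q)$, and it is {\em complete} if $|h|=M$. A source or sink is {\em full} if its marginal equals its storage or demand, and {\em deficient} otherwise. The Kantorovich distance is the minimum of $\sum\delta h$ over all complete plans.

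Dual variables $\alpha$ on $K_1$ and $\beta$ on $K_2$ are {\em feasible} if $\alpha(p)+\beta(q)\le\delta(p,q)$ for all $p,q$. The pair $(p,q)$ is {\em admissible} if equality holds. Constants in $O(\cdot)$ may depend on $r$.

\section{The two algorithms and the profile.}

The primal-dual algorithm begins with $h=0$ and with feasible dual variables $\alpha_0,\beta_0$, the {\em start}. We always assume that $\alpha_0,\beta_0\ge0$. This includes the zero start, and also the start of \cite[Proposition 5]{K09}, where $\alpha_0(p)=\min_q\delta(p,q)$ and $\beta_0(q)=\min_p(\delta(p,q)-\alpha_0(p))$. For images the only such start is zero, since $\delta(p,p)=0$.

The algorithm labels all deficient sources. It labels a sink $q$ if $(p,q)$ is admissible for a labeled $p$, and a source $p$ if $h(p,q)>0$ for a labeled $q$. If a deficient sink is labeled, $h$ is augmented along a path of admissible pairs, and the labeling begins again. No marginal decreases in this step. Otherwise, if $h$ is not complete, the algorithm makes a {\em dual change}. It computes
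\[
\Theta=\min\{\delta(p,q)-\alpha(p)-\beta(q):\ p\mbox{ labeled},\ q\mbox{ unlabeled}\}>0 ,
\]
adds $\Theta$ to $\alpha$ at the labeled sources, and subtracts $\Theta$ from $\beta$ at the labeled sinks. If $h(p,q)>0$, then $p$ and $q$ are both labeled or both unlabeled, so the pair stays admissible.

By the {\em simplex method} we mean the following standard version. Each of the marginal constraints gets an artificial variable of cost $\Lambda$, where $2\Lambda>\max\delta$. These variables form the first basis. In every pivot a variable of most negative reduced cost enters (Dantzig's rule). Ties may be broken in any way.

Put $\delta_0(p,q)=\delta(p,q)-\alpha_0(p)-\beta_0(q)$. The {\em profile} is the function
\[
C(m)=\min\Big\{\sum\delta_0h:\ |h|=m\Big\},\qquad 0\le m\le M .
\]
It is convex and piecewise linear. For the zero start it is the optimal partial transportation cost. We call a plan {\em $\lambda$-optimal} if it minimizes $\sum(\delta_0-\lambda)h$ among all plans. In that case $\sum\delta_0h=C(|h|)$, and $\lambda$ is a subgradient of $C$ at $|h|$.

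The next two propositions are in essence known, see \cite{FF,Z79,Bru}.

\begin{prop}
Let $\alpha,\beta$ be feasible, and let $h$ use only admissible pairs. Suppose that $\alpha-\alpha_0\le\lambda_1$, with equality at all deficient sources, and that $\beta-\beta_0\le\lambda_2$, with equality at all deficient sinks. Then $h$ is $(\lambda_1+\lambda_2)$-optimal.
\end{prop}
{\bf Proof.} We have
\[
\delta_0-\lambda_1-\lambda_2=(\delta-\alpha-\beta)+(\alpha-\alpha_0-\lambda_1)+(\beta-\beta_0-\lambda_2).
\]
For each of the three terms, taken as a cost-function, $h$ is a cheapest plan. Q.E.D.

\begin{prop}
Suppose that the profile has $\nu$ linear pieces.

(a) The primal-dual algorithm makes at least $\nu-1$ dual changes.

(b) If there are $N$ sources and sinks in all, it makes at most $N2^N$ dual changes. If $\delta,\alpha_0,\beta_0$ are integer valued, it makes at most $\max\delta$ dual changes.

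(c) If the profile is that of the zero start, the simplex method makes at least $\nu$ pivots.
\end{prop}
{\bf Proof.} Let $\lambda$ be the sum of the numbers $\Theta$ used so far. A source which is now deficient was labeled at every earlier dual change, and a sink which is now deficient was labeled at none. By Proposition 1, with $\lambda_1=\lambda$ and $\lambda_2=0$, the current plan is always $\lambda$-optimal. If an augmentation raises the mass from $m$ to $m'$, then $C$ therefore has slope $\lambda$ on $[m,m']$. So $\lambda$ takes at least $\nu$ values, which proves (a).

At a dual change, $|h|$ is the storage of the unlabeled sources plus the demand of the labeled sinks. This number has at most $2^N$ possible values. As long as $h$ is unchanged, every dual change enlarges the set of labeled sinks. This gives the bound $N2^N$. After a dual change there are a deficient source $p$ and a deficient sink $q$, and $\lambda\le\alpha(p)+\beta(q)\le\delta(p,q)$. In the integer case $\Theta\ge1$, and (b) follows.

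The simplex method minimizes $\sum(\delta-2\Lambda)h$, up to a constant. For the objective $\sum(\delta-\lambda)h$, the reduced cost of a non-basic variable $j$ has the form $e_j-\lambda\mu_j$, where $\mu_j$ is the rate at which $j$ changes $|h|$. Regard the artificial variables as edges to one extra node. A pivot acts along a simple cycle, which passes this node at most once, so $\mu_j\in\{-1,0,1\}$.

Suppose that all reduced costs are non-negative for some $\lambda<2\Lambda$. This is true for the first basis, with $\lambda=0$. Dantzig's rule then selects, among the variables with $\mu_j=1$, one with the least value $\lambda'=e_j$, and $\lambda\le\lambda'<2\Lambda$. For $\lambda'$ all reduced costs are non-negative and that of the entering variable is zero, so the pivot does not change them. Hence the supposition holds again, and both the old and the new plan are $\lambda'$-optimal. Thus each pivot stays within one piece of $C$. The last plan is complete, since $2\Lambda>\max\delta$. This proves (c). Q.E.D.

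\section{A network which folds an interval.}

The following network is a reformulation of the counting network of Disser and Skutella \cite{DS}. Let $k\ge1$. The nodes are $s$, $t$ and $v_i,w_i$ for $0\le i\le k$. There are three arcs
\[
s\to v_0,\qquad w_0\to t,\qquad v_k\to w_k,
\]
and for $1\le i\le k$ there are four arcs of {\em level} $i$,
\[
v_{i-1}\to v_i,\qquad w_{i-1}\to v_i,\qquad w_i\to v_{i-1},\qquad w_i\to w_{i-1}.
\]
Every arc has capacity $2^k$. For $0\le i<k$, the node $w_i$ produces and the node $v_i$ consumes $d_i=2^{k-i-1}$ units. The node $s$ produces and the node $t$ consumes $x$ units, where $0\le x\le2^k$. For given arc costs, let $F(x)$ be the least cost of a flow.

We say that the costs are {\em of type} $(c_1,\dots,c_k)$ if the two arcs of level $i$ which enter $v_i$ cost $c_i$, and all other arcs cost zero.

\begin{lem}
If the costs are of type $(c_1,\dots,c_k)$, where $c_i>0$ and $c_{i+1}\le c_i/2$, then $F$ is linear between consecutive integers, and its slopes are the $2^k$ different numbers $\pm c_1\pm\dots\pm c_k$.
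\end{lem}
{\bf Proof.} Given a flow $f$, let $z_i$ be the flow into $v_i$ along the arcs of level $i$, and let $z_0=x$. The cost is $\sum c_iz_i$. The nodes of index at least $i$ have net production zero, so the flow out of $w_i$ along the arcs of level $i$ is also $z_i$. Conservation at $v_{i-1}$ and at $w_{i-1}$ reads
\begin{align*}
f(v_{i-1}\to v_i)&=z_{i-1}-d_{i-1}+f(w_i\to v_{i-1}),\\
f(w_{i-1}\to v_i)&=d_{i-1}-z_{i-1}+f(w_i\to w_{i-1}).
\end{align*}
Hence $z_i=|z_{i-1}-d_{i-1}|+e_i$ with $e_i\ge0$. These equations also show that there is a flow with all $e_i=0$. For this flow $z_i=y_i$, where
\[
y_0=x,\qquad y_i=|y_{i-1}-2^{k-i}|\in[0,2^{k-i}],
\]
so it respects the capacities.

For any flow, induction gives $|z_i-y_i|\le e_1+\dots+e_i$, and therefore $z_i-y_i\ge e_i-(e_1+\dots+e_{i-1})$. It follows that
\[
\sum_ic_i(z_i-y_i)\ge\sum_ie_i\Big(c_i-\sum_{j>i}c_j\Big)\ge0 .
\]
Thus $F(x)=\sum c_iy_i(x)$. The map $y_{i-1}\mapsto y_i$ sends each half of $[0,2^{k-i+1}]$ onto $[0,2^{k-i}]$, one with slope $-1$ and the other with slope $1$. So on the $2^k$ unit intervals the derivatives of $y_1,\dots,y_k$ run through all patterns of signs. The resulting sums are different, because $c_i>\sum_{j>i}c_j$. Q.E.D.

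\section{From the network to points in the plane.}

Replace every arc of the network by a path with at least two edges, called a {\em wire}, along which sources and sinks alternate. We require that $t$ is a sink and that all other nodes are sources. Let $q^*$ be the neighbour of $s$, and $p^*$ the neighbour of $t$.

A {\em layout} gives to each vertex $z$ other than $s$ and $t$ a position in the plane and a number $u(z)$. The positions must be distinct. Put
\[
\sigma(p,q)=\delta(p,q)-u(p)-u(q),
\]
and put $\sigma=0$ on the edges $sq^*$ and $p^*t$. Follow a wire in the direction of its arc, and call an edge {\em forward} if it is passed from the source to the sink, and {\em backward} otherwise. The {\em cost of the wire} is the sum of $\sigma$ over its forward edges minus the sum over its backward edges.

Let $\xi(q)$ be the horizontal distance from a sink $q$ to $q^*$, and let $\xi(p)$ be the horizontal distance from a source $p$ to $p^*$. We say that the layout has {\em margin} $\gamma>0$ if the following holds.
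\begin{enumerate}
\item[(i)] The sum of $|\sigma|$ over all edges is at most $\gamma$.
\item[(ii)] $\sigma(p,q)\ge\gamma$ whenever the source $p$ and the sink $q$ are not adjacent.
\item[(iii)] $q^*$ is the leftmost and $p^*$ is the rightmost point, and $u(p^*)+u(q^*)\ge\gamma$. For all other sinks and sources,
\[
u(q)+\gamma\le u(q^*)+\xi(q)^r,\qquad u(p)+\gamma\le u(p^*)+\xi(p)^r .
\]
\end{enumerate}
We {\em close} such a layout as follows. Choose $\ell>0$ with $\ell^r\ge2\max u+\gamma$. Place $s$ at distance $\ell$ straight to the left of $q^*$, and $t$ at distance $\ell$ straight to the right of $p^*$. Finally add a sink $t'$ at the position of $s$, and a source $s'$ at the position of $t$.

\begin{lem}
Consider a closed layout with a margin, and let $F$ be defined with the wire costs as arc costs. There are positive integer storages and demands, all below $2^{k+2}$, such that for every start the function
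\[
C(M-2^k+x)-F(x),\qquad 0\le x\le2^k ,
\]
is affine.
\end{lem}
{\bf Proof.} Given a flow $f$, put $h=f$ on the forward edges and $h=2^k-f$ on the backward edges of each wire. The marginal of $h$ is $2^k$ at an inner point of a wire, and $x$ at $s$ and at $t$. At any other node it is the net production plus $2^k$ times the number of entering arcs, and this number is $1$, $2$ or $3$. Conversely, every $h\ge0$ which uses only edges and has these marginals comes from a flow.

Put $u(s)=\ell^r-u(q^*)$ and $u(t)=\ell^r-u(p^*)$, which agrees with $\sigma=0$ on $sq^*$ and $p^*t$. The difference between $\sum\delta h$ and the cost of $f$ is then an affine function of $x$ alone. Let $h_x$ correspond to a cheapest flow.

Thus $h_x$ solves the transportation problem with these marginals in which only edges may be used. The graph is connected, so this problem has an optimal dual solution $\alpha,\beta$ whose admissible edges contain a spanning tree. Write $\alpha=u+\varphi$ at the sources and $\beta=u-\varphi$ at the sinks. On the tree we have $\varphi(p)-\varphi(q)=\sigma(p,q)$. By (i), any two values of $\varphi$ differ by at most $\gamma$.

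Condition (ii) extends to $s$ and $t$. Indeed, for $q\ne q^*,t$, condition (iii) gives
\[
\sigma(s,q)\ge(\ell+\xi(q))^r-\ell^r+u(q^*)-u(q)\ge\gamma .
\]
The same argument applies to $\sigma(p,t)$ for $p\neq p^*,s$, and
\[
\sigma(s,t)\ge(2\ell)^r-2\ell^r+u(p^*)+u(q^*)\ge\gamma .
\]
Hence $\alpha,\beta$ are feasible for all pairs, adjacent or not. By the choice of $\ell$, the largest value of $\alpha$ is $\alpha(s)$, and the largest value of $\beta$ is $\beta(t)$. Since some pair is admissible, $\alpha(s)+\beta(t)\ge0$.

Now put $h_x(s,t')=h_x(s',t)=1$, $\beta(t')=-\alpha(s)$ and $\alpha(s')=-\beta(t)$. The dual variables remain feasible, the two new pairs are admissible, and the largest values are still $\alpha(s)$ and $\beta(t)$.

Take the marginals of $h_{2^k}$ as storages and demands. Then $h_x$ is a plan of mass $M-2^k+x$ for which only $s$ and $t$ can be deficient. Every start has $\alpha_0(s)=\beta_0(t)=0$, because $\delta(s,t')=\delta(s',t)=0$. Proposition 1 therefore applies with $\lambda_1=\alpha(s)$ and $\lambda_2=\beta(t)$. So $C(M-2^k+x)=\sum\delta_0h_x$, and this differs from $\sum\delta h_x$ by a constant. Q.E.D.

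\medskip
All our layouts come from one drawing on a {\em web}. The web has eight spokes, numbered cyclically modulo $8$, and nested rings, numbered $0,\dots,2k+1$ from the outside. Let $[a,j]$ be the crossing of spoke $a$ and ring $j$. Put
\[
v_i=[2i,2i],\qquad w_i=[2i+4,2i].
\]
From each node $[a,j]$ with $j<2k$ draw the two paths
\begin{align*}
&[a,j],\ [a+1,j],\ [a+1,j+1],\ [a+1,j+2],\ [a+2,j+2],\\
&[a,j],\ [a,j+1],\ [a-1,j+1],\ [a-2,j+1],\ [a-2,j+2].
\end{align*}
They end at the two nodes of the next index. Modulo $4$, their inner points on ring $j+1$ have the four different spoke numbers $a+1,a,a-1,a-2$. On ring $j+2$ the number $a+1$ is used by these paths, $a+2$ by the nodes, and $a+3$ by the next level. Hence the paths meet only in nodes. Join $v_k$ to $w_k$ by way of half of ring $2k+1$. The two {\em terminal wires}, to $s$ and to $t$, run outwards along spokes $0$ and $4$. These spokes will point to the left and to the right respectively.

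Each wire of a level contains a step along a spoke. It also contains a step along a ring between two spokes $2i$ and $2i+1$.

We shall embed the web in a lattice with two integer coordinates, using segments of coordinate lines whose end points have both coordinates even. The vertices of a wire are the lattice points on it. A lattice point is a source if the sum of its coordinates is even, and a sink otherwise. If two points of the drawing are lattice neighbours, one of them has an odd coordinate, and so it is an inner point of a segment which contains the other. Hence {\em points of the drawing which are lattice neighbours are adjacent on a wire}.

\section{A lower bound for point sets.}

\begin{thm}
Let $r\ge1$. There is $c>0$ such that for every large $N$ there is a transportation problem in the plane, with cost (\ref{cost}) and at most $N$ sources and sinks, with the following properties. All coordinates, storages and demands are integers with $O(N)$ binary digits. For every start the profile has more than $2^{cN}$ pieces. Consequently the primal-dual algorithm makes $2^{\Omega(N)}$ dual changes, and the simplex method makes $2^{\Omega(N)}$ pivots.
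\end{thm}
{\bf Remark.} By Proposition 2(b), the worst-case number of dual changes is therefore $2^{\Theta(N)}$.

\medskip\noindent
{\bf Proof.} Let $\omega$ be a large multiple of $16$, and put $\eta=2\sin(\pi/\omega)$. By continuity there is $\rho\in(1+\eta,1+2\eta)$ with
\[
\Big(\frac{\rho-1}{\eta}\Big)^r=\frac{1+\rho^r}{2}.
\]
For $j\ge0$ and $l$ modulo $\omega$, let the lattice point $(j,l)$ have modulus $\rho^j/\eta$ and argument $2\pi l/\omega$, and give it the value $u=\rho^{rj}/2$. Then $\sigma=0$ for all pairs of lattice neighbours.

Consider a source and a sink which are not neighbours, and let $j$ be the larger of their first coordinates. Note that $(\rho-1)/\eta\to1$ as $\omega\to\infty$. If the first coordinates differ by at least $3$, the distance is at least $(3-o(1))\rho^j$. Otherwise the distance, which increases with the angle, is least when the coordinates differ by $(0,3)$, $(1,2)$ or $(2,1)$, and then it is at least $(\sqrt5-o(1))\rho^j$. Fix $\omega$ so large that the distance is always at least $2\rho^j$. Then $\sigma\ge(2^r-1)\rho^{rj}\ge1$ for all such pairs.

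Take the circles $j=0,2,\dots,4k+2$ as rings, and the rays on which $l$ is a multiple of $\omega/8$ as spokes. Let $q^*$ lie one step outside the outer ring, on the negative horizontal axis. Let $p^*$ lie two steps outside it, on the positive axis. The layout has $O(k)$ points, all of modulus $2^{O(k)}$. For the other sinks and sources we have $u(q)\le u(q^*)$, $u(p)\le u(p^*)$ and $\xi\ge1$.

Moving each point by at most $\tau\le1$ changes each value of $\delta$ by at most $2^{O(k)}\tau$. Hence there is a constant $A$ such that the layout, with the same $u$, has margin $2^{-r}$ after any such move with $\tau\le2^{-Ak}$.

Put $c_i=2^{-Ak-i}$. In each wire which is to have cost $c_i$, choose a point with odd $j$, and slide it along its spoke so that its forward edge gets longer and its backward edge gets shorter. Both edges have length at least $1$ to begin with, so sliding a distance $\tau$ raises the cost of the wire by at least $\tau$. By continuity, some $\tau\le c_i$ gives the cost $c_i$. The wire costs are now of type $(c_1,\dots,c_k)$. Since $F$ is convex, Lemma 1 gives
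\begin{equation}\label{second}
F(x-1)-2F(x)+F(x+1)\ge2c_k,\qquad x=1,\dots,2^k-1 .
\end{equation}

Next round all coordinates to multiples of $2^{-A'k}$, where $A'$ is an integer. This changes $F$ by at most $2^{O(k)-A'k}$. If $A'$ is large enough, the margin remains, and the left side of (\ref{second}) remains positive. Then $F$ has a breakpoint in $(x-1,x+1)$ for each odd $x$, so it has more than $2^{k-1}$ pieces. Close the layout with an integer $\ell=2^{O(k)}$, and apply Lemma 2. Finally multiply all coordinates by $2^{A'k}$, which multiplies all costs by one constant. The theorem follows from Proposition 2, with $k$ proportional to $N$. Q.E.D.

\section{Digital images and powers of the Euclidean distance.}

The proof of Theorem 1 moves points by exponentially small amounts, which is impossible in an image. We shall instead obtain the small numbers $c_i$ by cancellation between the costs of many edges.

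\begin{thm}
Let the cost be given by (\ref{cost}), with $r\ge1$.

(a) If $r$ is an even integer, the primal-dual algorithm makes at most $(2N)^{r/2}$ dual changes on any two images with $N$ pixels.

(b) If $r$ is not an even integer, then for every large square $N$ there are two images with $N$ pixels whose profile has more than $2^{N^{1/17}}+1$ pieces. On these images the primal-dual algorithm makes at least $2^{N^{1/17}}$ dual changes, and the simplex method makes at least $2^{N^{1/17}}$ pivots. The grey values are positive integers with $O(\sqrt N)$ binary digits.
\end{thm}

Part (a) is contained in Proposition 2(b). Before proving (b) we give three auxiliary results. The first refines the pigeonhole argument which is commonly used to find one small sum of square roots (see for example \cite{CL}).

\begin{prop}
A finite set of at least $2^k$ real numbers has positive differences $c_1,\dots,c_k$ with $c_{i+1}\le c_i/2$.
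\end{prop}
{\bf Proof.} Let $c_1$ be the diameter of the set. One half of the interval spanned by the set contains at least $2^{k-1}$ of the numbers. Continue with these. Q.E.D.

\begin{prop}
Suppose that a problem has integer storages $P$ and demands $Q$, and that all its points lie in a square of $N$ pixels. Extend $P$ and $Q$ by zero. For the zero start, the profile of the images $5NP+1$ and $5NQ+1$ has at least as many pieces as that of $P$ and $Q$.
\end{prop}
{\bf Proof.} Compare the problem $5NP,5NQ$ with the problem $5NP+1,5NQ+1$. If the real number $\lambda$ is a slope of neither profile, then in each problem all $\lambda$-optimal plans have the same mass. Call these masses $m(\lambda)$ and $m'(\lambda)$. If the first profile has $\nu$ pieces, then $m$ takes $\nu+1$ values. They are multiples of $5N$, since for integer data the polytope of plans has integer vertices. It is therefore enough to prove that $|m-m'|\le2N$.

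Let $h$ and $h'$ be $\lambda$-optimal in the two problems. By flow decomposition, $h'-h$ is a sum of weighted alternating cycles and paths $Z$, each of which changes every entry and every marginal in the same direction as $h'-h$ does, or not at all. For small $\epsilon>0$, the function $h'-\epsilon Z$ is a plan of the second problem. The function $h+\epsilon Z$ is a plan of the first, unless $Z$ raises the marginal at a point which is full for $h$. At such a point the two marginals differ by at most $1$. So the exceptional paths have total weight at most $2N$, and they change the mass by at most $2N$.

For any other $Z$, the optimality of $h$ and $h'$ gives $\sum(\delta-\lambda)Z=0$. Then $h+\epsilon Z$ is $\lambda$-optimal, so $Z$ does not change the mass. Q.E.D.

\begin{prop}
Suppose that $r$ is not an integer. Let $e_0,\dots,e_d$ be integers, not all zero, with $\sum|e_l|\le E$. Then the function $\Phi(x)=\sum e_l(x+l)^r$ has at most $\lceil r\rceil+16\sqrt{d\log E}$ positive zeros.
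\end{prop}
{\bf Proof.} By the theorem of Erd\H{o}s and Tur\'an \cite{ET}, a polynomial $\sum_0^da_ly^l$ with $a_0a_d\ne0$ has at most
\[
16\Big(d\log\frac{\sum|a_l|}{\sqrt{|a_0a_d|}}\Big)^{1/2}
\]
positive zeros. Hence $W(y)=\sum e_l\exp(-ly)$ changes sign at $\nu\le16\sqrt{d\log E}$ points of $(0,\infty)$.

Put $\mu=\lceil r\rceil-r>0$. The derivative of $\Phi$ of order $\lceil r\rceil$ is a non-zero multiple of
\[
\Gamma(\mu)\sum e_l(x+l)^{-\mu}=\int_0^\infty W(y)\,y^{\mu-1}\exp(-xy)\,dy .
\]
Suppose that this vanishes at distinct points $x_0,\dots,x_\nu>0$. Some non-trivial linear combination $V(y)$ of the functions $\exp(-x_iy)$ vanishes at the $\nu$ sign changes of $W$. Such a combination has at most $\nu$ real zeros, counted with multiplicity. So $VW$ has constant sign, which contradicts $\int_0^\infty VWy^{\mu-1}dy=0$. The derivative thus has at most $\nu$ positive zeros, and Rolle's theorem completes the proof. Q.E.D.

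\medskip
We shall also use the fact that the square roots of distinct squarefree positive integers are linearly independent over the rationals \cite{Bes}.

\medskip\noindent
{\bf Proof of Theorem 2(b).} Let $k\le L$ and $D=4L$. As rings take the boundaries of the squares $[-R,R]^2$, where $R=2D,2D+2,\dots,2D+4k+2$. As spokes take the parts of the lines $x=\pm D$ and $y=\pm D$ outside the inner ring. Let $q^*$ and $p^*$ lie one and two steps outside the outer ring. Every step along a ring contains $4L$ consecutive collinear edges.

Magnify the drawing by an integer $B$, and put $u=B^r/2$ everywhere. Then $\sigma=0$ on all edges, and a source and a sink which are not adjacent have distance at least $\sqrt5B$.

Consider three consecutive collinear edges, with vertices $(0,0)$, $(B,0)$, $(2B,0)$, $(3B,0)$ in suitable coordinates. For integers $0\le i,j\le L$, the {\em bump} $(i,j)$ moves the two inner vertices to $(B+i,j)$ and $(2B-i,j)$. It changes the cost of the wire by $\pm g(i,j)$, where
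\[
g(i,j)=2\big((B+i)^2+j^2\big)^{r/2}-(B-2i)^r-B^r .
\]
Within four consecutive edges either sign can be obtained, by using the first three or the last three.

Suppose that there are $L$ bumps whose values $g$ have at least $2^k$ different subset sums. Proposition 3 gives $c_1,\dots,c_k$, each of which is a combination of these values with coefficients $0,\pm1$. With at most $2kL$ bumps we can thus make the wire costs of type $(c_1,\dots,c_k)$. At most $6L^2$ edges are changed, each to a value $|\sigma|=O(LB^{r-1})$, and no point moves more than $2L$.

Let $B\ge AL^3$, where $A$ is a large constant. Then (i) holds with $\gamma=(B/2)^r$. Non-adjacent sources and sinks still have distance at least $2B$, and $\xi\ge B/2$ except at $p^*$ and $q^*$. So (ii) and (iii) hold too, and we close the layout with $\ell=2B$. By Lemmas 1 and 2 and Proposition 4, we obtain images of any side $n\ge A'BL$, for a constant $A'$, whose profile has at least $2^k$ pieces. Their grey values are $O(N2^k)$. It remains to find the bumps.

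{\em Let $r$ be an odd integer.} Take $B=\lceil AL^3\rceil$ and the bumps $(0,j)$, $1\le j\le L$. For $0\le i<j\le L$ put $X=2B^2+i^2+j^2$. The number
\[
4(B^2+i^2)(B^2+j^2)=X^2-(j^2-i^2)^2
\]
lies strictly between $(X-1)^2$ and $X^2$. Hence the numbers $B^2+j^2$, $0\le j\le L$, have different squarefree parts. The values $g(0,j)=2(B^2+j^2)^{r/2}-2B^r$, $j\geq1$, are therefore linearly independent over the rationals, and we may take $k=L$.

{\em Let $r$ be a non-integer.} Take the bumps $(i,0)$, $1\le i\le L$. The difference of the sums over two distinct subsets is a function of $x=B-2L$ of the kind in Proposition 5, with $d=3L$ and $E=4L$. So it vanishes for fewer than $Z$ values $B>2L$, where $Z=O(\sqrt{L\log L})$ is an integer.

Consider $Z$ consecutive values of $B$, beginning with $\lceil AL^3\rceil$. A subset is determined by its $Z$ sums at these values. For one of the values there are therefore at least $2^{L/Z}$ different sums, and we may take $k=\lfloor L/Z\rfloor$.

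In both cases $BL=O(L^4)$ and $k\ge L^{1/2-o(1)}$. Taking $L$ to be a small multiple of $N^{1/8}$, we get $k\ge N^{1/16-o(1)}$. Proposition 2 completes the proof. Q.E.D.

\section{Fans of lattice points.}

In this section and the next, $r=1$. A bump takes up a region of diameter about $B$, and it offers only a few choices. We shall now fit $B^{2-o(1)}$ independent choices into such a region. The wire will zigzag between two concentric annuli while it turns slowly around their centre. Lattice vectors have no directions very close to a rational direction with small denominator, other than that direction itself, so the angular steps cannot all be equal. We first show that they can be made to vary gradually.

\begin{lem}
Let $0<\epsilon<1$. There is $c>0$ such that for every large integer $B$ there are an odd number $m\ge cB^2$ and vectors $a_0,\dots,a_m\in\mathbb Z^2$ with the following properties. We have $B\le|a_l|\le(1+\epsilon)B$, and the arguments satisfy $0=\theta_0<\dots<\theta_m=\pi/2$. The steps $\theta_{l+1}-\theta_l$ lie between $1/(4B^2)$ and $30/B$, and consecutive steps differ by a factor of at most $40$.
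\end{lem}
{\bf Proof.} Let $\mathcal A\subset\mathbb R$ be the set of arguments of the lattice points in the annulus $B\le|z|\le(1+\epsilon)B$. It contains $0$ and has period $\pi/2$. Call its complementary intervals {\em gaps}. Every disc of radius $1$ contains a lattice point, so no gap is longer than $4/B$.

We claim that, for some $C_1$ depending only on $\epsilon$, the gaps longer than $C_1/B^2$ fill at most $1/100$ of a period. Let $e$ be the unit vector with argument $\theta$, and put $R=\epsilon B/4$. By Minkowski's theorem there is a primitive vector $a\in\mathbb Z^2$ with
\[
|a\cdot e|\le R,\qquad |a\cdot e^\perp|\le1/R .
\]
Let $T\ge1$. For a given $a$, the second inequality holds on a set of $\theta\in[0,2\pi]$ of measure $O(1/(R|a|))$. Summing over $0<|a|\le R/T$, we see that $|a|>R/T$ for all $\theta$ outside a set of measure $O(1/T)$.

The lattice lines parallel to $a$ are $1/|a|$ apart. So the point $(1+\epsilon/2)Be$ differs from some lattice point by $xa+ya^\perp/|a|^2$, where $|x|,|y|\le1/2$. This lattice point lies in the annulus. If $|a|>R/T$, its component along $e^\perp$ is at most $T/R$ in absolute value, so its argument is within $2T/(RB)$ of $\theta$. With $C_1=32T/\epsilon$, the middle half of each gap longer than $C_1/B^2$ therefore lies in the exceptional set. Choosing $T$ large proves the claim.

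Now define
\[
\chi(\theta)=\max\{\,|I|-\mathrm{dist}(\theta,I)/10:\ I\mbox{ a gap}\,\}.
\]
This function is positive, is at most $4/B$, and has Lipschitz constant $1/10$. Every interval $[\theta,\theta+\chi(\theta)]$ meets $\mathcal A$. By the claim, $\chi>C_1/B^2$ on at most $21/100$ of a period.

Put $\theta_0=0$, and let $\theta_{l+1}$ be the first point of $\mathcal A$ which is at least $\theta_l+\chi(\theta_l)$. The step then lies between $\chi(\theta_l)$ and $2.1\chi(\theta_l)$. Within the step, $\chi$ stays between $0.79\chi(\theta_l)$ and $1.21\chi(\theta_l)$. Consecutive steps therefore differ by a factor less than $3$. A step which meets the set where $\chi\le C_1/B^2$ has length at most $3C_1/B^2$. Hence the number of steps in $[0,\pi/2]$ is at least a constant times $B^2$.

Let $m$ be the largest odd index with $\theta_m\le\pi/2$, and replace $\theta_m$ by $\pi/2$. The new last step is at most the sum of three old steps, so it grows by a factor of at most $13$ and stays below $30/B$. Finally, two non-parallel lattice vectors of length at most $2B$ make an angle of at least $1/(4B^2)$. Q.E.D.

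\medskip
Let $b$ be a fixed positive integer, and let $B$ be a large multiple of $4b$. Put $J=\lceil1/\epsilon\rceil$, and let $Y$ be the least multiple of $b$ with $Y\ge J(1+\epsilon)B+b$. Define
\[
z_0=(B-b,0),\qquad z_m=(0,Y),
\]
and for $0<l<m$ let $z_l=a_l$ if $l$ is even, and $z_l=Ja_l$ if $l$ is odd. The points with even index are sources and those with odd index are sinks. The argument of $z_l$ is $\theta_l$.

A {\em fan} is a path obtained from $z_0,z_1,\dots,z_m$ by omitting any collection of the pairs $\{z_{3i+1},z_{3i+2}\}$ with $3i+3\le m$. Sources and sinks alternate along a fan. For a source $p$ and a sink $q$ put
\[
\tau(p,q)=|p-q|-(|q|-|p|)\ge0 .
\]
The {\em value} of a fan is the alternating sum of $\tau$ over its edges, beginning with a plus sign.

\begin{lem}
There are absolute constants $\epsilon$ and $C_0$ such that the following holds for fixed $b$ and large $B$.

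(a) The sum of $\tau$ over the edges of a fan is at most $C_0$.

(b) If a source $p$ and a sink $q$ of a fan are not adjacent, then $\tau(p,q)$ exceeds the sum of $\tau$ over the edges between $p$ and $q$ by at least $B^{-4}$.

(c) The fans have at least $2^{B^{2-o(1)}}$ different values.
\end{lem}
{\bf Proof.} If $\Delta$ is the angle between $p$ and $q$, then
\begin{equation}\label{tau}
\tau(p,q)=\frac{2|p||q|(1-\cos\Delta)}{|p-q|+|q|-|p|}=(1+O(\epsilon))\,B\,(1-\cos\Delta),
\end{equation}
because the denominator lies between $2(|q|-|p|)$ and $2|q|$. The angles of the edges of a fan are at most $90/B$, and their sum is $\pi/2$. This gives (a).

The angles of consecutive edges of a fan differ by a factor of at most $K$, where $K$ is an absolute constant which does not depend on $\epsilon$. In the situation of (b), the angles $\Delta'$ of the edges between $p$ and $q$ therefore have sum $\Delta$ and satisfy $\Delta'\le K\Delta/(K+1)$. The function $(1-\cos x)/x^{3/2}$ increases on $(0,\pi/2]$, since $x\cot(x/2)\ge\pi/2>3/2$ there. Hence
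\[
\sum(1-\cos\Delta')\le(1-\cos\Delta)\sum\Big(\frac{\Delta'}{\Delta}\Big)^{3/2}\le(1-\cos\Delta)\sqrt{\frac K{K+1}} .
\]
Fix $\epsilon$ small in terms of $K$. By (\ref{tau}), the excess in (b) is at least a constant times $B(1-\cos\Delta)$, and hence at least a constant times $B^{-3}$. This proves (b).

Omitting the $i$th pair replaces three edges by one. It changes the value by $\pm G_i$, independently of the other omissions, where
\[
G_i=|z_{3i}-z_{3i+3}|-|z_{3i}-z_{3i+1}|+|z_{3i+1}-z_{3i+2}|-|z_{3i+2}-z_{3i+3}| .
\]
The terms $|q|-|p|$ cancel, so $G_i$ is also the corresponding combination of values of $\tau$. By (b), $G_i>0$.

Since $m\ge cB^2$, at least half of the indices $i$ satisfy $\theta_{3i+3}-\theta_{3i}=O(B^{-2})$. We consider only these indices. Their number is at least a constant times $B^2$. Each $G_i$ involves four lattice vectors $q-p$, of length $O(B)$. The angle between $q-p$ and $q$ is at most the angle between $p$ and $q$, so the four arguments are within $O(B^{-2})$ of $\theta_{3i}$. The numbers $\theta_{3i}$ are at least $1/(4B^2)$ apart. Hence a given vector occurs for only $O(1)$ indices.

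Let $\kappa$ be the dimension of the rational span of these $G_i$, and choose $\kappa$ of them which form a basis. The squared lengths which occur in the basis have at most $4\kappa$ squarefree parts. Call this set $\mathcal D$. Every $G_i$ is a non-zero rational combination of the numbers $\sqrt d$, $d\in\mathcal D$. By linear independence, one of its four vectors has a squared length whose squarefree part is in $\mathcal D$.

There are $O(B/\sqrt d)$ integers of size $O(B^2)$ with squarefree part $d$. Each is a sum of two squares in at most $B^{o(1)}$ ways, since the number of ways is at most four times the number of divisors. Counting the indices, we obtain
\[
B^2\le B^{1+o(1)}\sum_{d\in\mathcal D}d^{-1/2}\le B^{1+o(1)}\sqrt\kappa .
\]
Thus $\kappa\ge B^{2-o(1)}$. Omitting the subsets of the $\kappa$ pairs of the basis gives $2^\kappa$ different values. Q.E.D.

\section{Digital images and the Euclidean distance.}

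\begin{thm}
Let the cost be the Euclidean distance. For every large square $N$ there are two images with $N$ pixels whose profile has at least $2^{N^{1/2-o(1)}}$ pieces. On these images the primal-dual algorithm makes at least $2^{N^{1/2-o(1)}}$ dual changes, and the simplex method makes at least $2^{N^{1/2-o(1)}}$ pivots. The grey values are positive integers with $O(\sqrt N)$ binary digits.
\end{thm}
{\bf Proof.} Fix an integer $b\ge4C_0+2$, let $B$ be a large multiple of $4b$, and put
\[
\gamma=B^{-4},\qquad H=2Y-3B/2=O(B).
\]
The values of the fans lie in $[-C_0,C_0]$. Apply Proposition 3 to them, and discard the first $O(\log B)$ differences. By Lemma 4(c) we obtain positive numbers $c_1,\dots,c_k$ with
\[
B^{2-o(1)}\le k\le B^2,\qquad 4c_1\le\gamma,\qquad c_{i+1}\le c_i/2 .
\]
Each $c_i$ is the difference of the values of two fans.

{\em The web.} Every level needs empty regions of diameter about $H$ for its fans. We stagger these regions, so that most rings can still be close together.

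Put $D=2H(H+1)$. Count the rings from the inside, beginning with zero, and write the count as $iH+j$ with $0\le j<H$. This ring is the boundary of $[-R,R]^2$, where $R=2D+8Hi+2j$, with one modification. On each side, the part within distance $2H(j+1)$ of the midpoint is pushed outwards by $6H$, and it is joined to the rest by two perpendicular segments, the {\em flanks}. Rings with the same $i$ are disjoint, because both $R$ and the width of the displaced part increase with $j$. Rings with different $i$ are disjoint because $2j+6H<8H$.

The spokes lie on the lines $x=\pm D$ and $y=\pm D$. We number them so that each displaced part lies between an even spoke and the next one. Then every wire of a level contains two flanks. We extend the terminal wires until $q^*$ and $p^*$ lie between $2H$ and $2H+2$ beyond all rings, in the horizontal direction. The drawing has diameter $O(H^2+k)=O(B^2)$.

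On the upper side of ring $iH+j$, call the two points
\[
(\pm2H(j+1),\ 2D+8Hi+4H)
\]
the {\em centres} of the flanks, and do likewise on the other sides. The centres have even coordinates and are at least $2H$ apart. The part of the web at distance less than $2H$ from a centre is a straight segment through it.

Magnify the drawing by $b$, and call its vertices {\em ordinary} points. Put $u=0$ at the ordinary sources and $u=b$ at the ordinary sinks. Then $\sigma=0$ on all edges, and $\sigma\ge(\sqrt5-1)b>b$ for non-adjacent pairs.

{\em Inserting a fan.} Take a centre as origin $O$, with its flank as the vertical axis. The points
\[
p_-=(0,-B/2+2b),\qquad p_+=(0,H)
\]
are ordinary sources, since their coordinates are multiples of $2b$. Remove the part of the wire between them. Replace it by the path $p_-,O,z_0,\dots,z_m,p_+$, where $O$ is now a sink and $z_0,\dots,z_m$ is a fan. Put
\[
u(O)=B/2-2b,\qquad u(p)=3B/2-|p|,\qquad u(q)=|q|-3B/2
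\]
for the sources $p$ and sinks $q$ of the fan. Within the fan we then have $\sigma=\tau$. On the edges $p_-O$, $Oz_0$ and $z_mp_+$ we have $\sigma=0$.

Every other pair which involves a new point has $\sigma\ge b$, for the following reasons.
\begin{itemize}
\item For a source $p\ne z_0$ of the fan, $\sigma(p,O)=2(|p|-B+b)\ge2b$.
\item For an ordinary source $p\ne p_-$ on the flank, $\sigma(p,O)=|p|-|p_-|\ge2b$.
\item For a sink $q$ of the fan and an ordinary source $(0,y)$ with $y\ge H$, we have $\sigma\ge(y-H)+2(Y-|q|)$. This is at least $2b$, except for the edge $z_mp_+$.
\item For a source of the fan and an ordinary sink above $p_+$, we have $\sigma\ge H-3B/2\ge b$.
\item The fan lies in the upper half-plane, so a point $z$ of the fan has distance at least $|z|$ from the lower part of the flank. For these pairs $\sigma\ge B/2-3b\ge b$.
\item Every new point $z$ satisfies $|z|+u(z)\le H$. The other centres, and the ordinary points not on the flank, have distance at least $2bH$ from $O$. For all remaining pairs, including pairs from two different insertions, $\sigma\ge2bH-2H\ge b$.
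\end{itemize}

If the wire passes the fan from $z_0$ to $z_m$, the value of the fan is added to the cost of the wire. If we reverse the vertical axis, the value is subtracted. In each of the two wires of level $i$ which enter $v_i$, we insert two fans, one in each direction, whose values differ by $c_i$. The wire costs are then of type $(c_1,\dots,c_k)$.

{\em The margin.} Go along each of these $2k$ wires, and correct $u$ at its inner points, one after the other, so that $\sigma=0$ on all edges but the last. This does not change the cost of the wire, since an inner point lies on one forward and one backward edge. So the last edge gets $|\sigma|=c_i$. Since $2\sum c_i\le\gamma$, condition (i) holds.

By Lemma 4(a), each correction is at most $2C_0$ in absolute value. A non-adjacent pair which does not lie within one fan therefore still has $\sigma\ge b-4C_0\ge\gamma$. For a non-adjacent pair $p,q$ within one fan, the new $\sigma(p,q)$ equals $\tau(p,q)$ minus the alternating sum of $\tau$ over the edges between $p$ and $q$. By Lemma 4(b) this is at least $\gamma$. Thus (ii) holds.

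We have $u(q^*)=b$ and $u(p^*)=0$. The other sinks of the left terminal wire have $u=b$, the other sources of the right terminal wire have $u=0$, and both have $\xi\ge2b$. All remaining points have $u\le H+2C_0$ and $\xi\ge2bH$. Thus (iii) holds.

Close the layout with an integer $\ell=O(B)$. All points are lattice points in a square of side $O(B^2)$. By Lemmas 1 and 2, the profile has at least $2^k$ pieces. Given $N$, take $B$ of order $N^{1/4}$ and so small that the layout fits into a square of $N$ pixels. Then $k\ge N^{1/2-o(1)}$, and Propositions 4 and 2 complete the proof. Q.E.D.

\medskip
The same example gives a lower bound which does not refer to either algorithm. It uses the standard count of the linear pieces of a neural network \cite{Tel}.

\begin{corr}
Suppose that a ReLU network with $d$ hidden layers, each with at most $W$ units, computes exactly the Euclidean Kantorovich distance between any two non-negative $n\times n$ arrays with equal sums. Then $d\log_2(W+1)\ge n^{1-o(1)}$.
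\end{corr}
{\bf Proof.} Consider the layout above, and let $P_x,Q_x$ be the marginals of the plan $h_x$ in the proof of Lemma 2. They depend affinely on $x$. That proof shows that $h_x$ is optimal for these marginals. So their Kantorovich distance is $F(x)$ plus an affine function, and it has $2^k$ pieces. Along a segment of inputs, each hidden layer divides each existing piece into at most $W+1$ pieces. Hence $(W+1)^d\ge2^k$. Q.E.D.

\section{Summary.}

For $N$ points in the plane, with the cost $|p-q|^r$ and $r\ge1$, the primal-dual algorithm needs $2^{\Theta(N)}$ dual changes in the worst case. On digital images it is polynomial exactly when $r$ is an even integer. For the two costs studied in \cite{K09} the difference is large. The square of the Euclidean distance needs at most $2N$ dual changes on images with $N$ pixels, while the Euclidean distance can need $2^{N^{1/2-o(1)}}$. The lower bounds also hold for the simplex method with Dantzig's rule and the artificial start.

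For Euclidean images our upper bound is only $2^{O(N)}$, and we do not know whether the exponent $1/2$ is best possible. We have not treated other pivot rules.

\end{document}
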